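# Sharp Ensemble Sizes for Nonlinear Ensemble Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single ensemble Kalman update is accurate once the ensemble size exceeds an effective dimension $r$, however large the state space. We determine what happens over $J$ steps of a nonlinear model. For Lipschitz dynamics and observation maps, the ensemble Kalman filter (EnKF) needs $\Theta(r^{J+1}/\varepsilon^2)$ particles in the worst case to estimate the mean of its large-ensemble limit within $\varepsilon$. The state and observation dimensions play no role, but each step costs a further factor of $r$. The loss is governed by the top eigenvalue $\beta^2$ of the conditional second moment of the innovations, in terms of which the sharp ensemble size is $r^2\beta^{2J-2}/\varepsilon^2$. When $\beta$ is bounded, the one-step rate persists, and an ensemble of size nearly linear in the dimension gives small relative error. Finally, no method with black-box access to the dynamics avoids an exponent that grows with $J$.

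## 1 Introduction

The EnKF (Evensen, 1994; Burgers et al., 1998) is a standard method for sequential inference in high-dimensional state-space models. At each step it fits a linear regression of simulated states on simulated observations, and uses the fit to move its particles toward the data. It is run with far fewer particles than state variables, a regime in which particle filters collapse (Bengtsson et al., 2008).

Al-Ghattas and Sanz-Alonso (2024) explained this for one update: the ensemble only needs to exceed an effective dimension. Their analysis starts from independent particles, and the first update destroys independence. Al-Ghattas et al. (2024) reached several steps by adding resampling and assuming linear dynamics. This leaves the following question open.

> *Does the effective dimension control the ensemble size of the unmodified EnKF over several steps of a nonlinear model, and if so, how?*

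Consider states $X_j\in\mathbb R^d$ and observations $Y_j\in\mathbb R^k$ given by
$$X_j=\Psi(X_{j-1})+\xi_j,\qquad Y_j=h(X_j)+\eta_j,\qquad j=1,\dots,J.$$
Here $X_0\sim\mathcal N(m_0,Q_0)$, $\xi_j\sim\mathcal N(0,Q)$ and $\eta_j\sim\mathcal N(0,I)$ are independent. For $r,L\ge1$, let $\mathcal M(r,L)$ be the class of such models, in all dimensions $d$ and $k$, for which $\Psi$ and $h$ are $L$-Lipschitz and both $Q_0$ and $Q$ have operator norm at most $1$ and trace at most $r$.

**Filters.** Let $u_0^i,\xi_j^i,\eta_j^i$, for $i\le N$, be copies of $X_0,\xi_j,\eta_j$ that are independent of each other and of the model. The EnKF alternates a forecast and an analysis:
$$v_j^i=\Psi(u_{j-1}^i)+\xi_j^i,\qquad u_j^i=v_j^i+K_j\bigl(Y_j-h(v_j^i)-\eta_j^i\bigr).\tag{1}$$
Its gain is
$$K_j=\widehat{\operatorname{Cov}}(v_j,h(v_j))\bigl(\widehat{\operatorname{Cov}}(h(v_j))+I\bigr)^{-1},$$
where empirical covariances are normalized by $1/N$.

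The *mean-field filter* is the $N\to\infty$ limit. Its particles $\bar v_j^i,\bar u_j^i$ follow (1) with the same random inputs, but its gain $\bar K_j$ uses exact covariances conditional on the observations. Given the observations, these particles are i.i.d.

Write $\mathbb E_Y$ and $\operatorname{Cov}_Y$ for moments conditional on all observations. Set $\bar m_j=\mathbb E_Y\bar u_j^1$ and $\bar h_j=\mathbb E_Yh(\bar v_j^1)$. For an ensemble $x$, put $\langle x\rangle=N^{-1}\sum_ix^i$ and $|x|_N^2=N^{-1}\sum_i\|x^i\|^2$. We study the sampling errors
$$e_j=|u_j-\bar u_j|_N,\qquad \operatorname{err}_J=\|\langle u_J\rangle-\bar m_J\|.$$

**Instance-wise guarantees.** The relevant condition number is
$$\beta_j^2=\bigl\|\mathbb E\bigl[(Y_j-\bar h_j)(Y_j-\bar h_j)^\top\bigm|Y_1,\dots,Y_{j-1}\bigr]\bigr\|_{\rm op}\ge1.$$
It measures the innovation $Y_j-\bar h_j$ in its worst single direction. For linear models it is bounded in terms of $J$ and $L$ alone. If $\beta_j\le\beta$ for $j\ge2$, we bound both errors by $O(r\beta^{J-1}/\sqrt N)$, whenever this quantity is at most $\beta$. The last restriction can be dropped if $N\gtrsim D\log D$, where $D=\max\{d,k\}$.

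**Worst-case guarantees.** Every model in $\mathcal M(r,L)$ has $\mathbb E\beta_j^2=O(r)$. We show that our bound is attained for every $\beta$ between a large constant and $\sqrt r$. The hard model is correctly specified, time-homogeneous and linearly observed. A second construction applies to every algorithm that accesses $\Psi$ only by evaluating it. Table 1 collects the results.

| Target for $\operatorname{err}_J$ | EnKF, $\beta=O(1)$ | EnKF, worst case | Any black-box method, worst case |
|---|---|---|---|
| $\varepsilon\le c$ | $O(r^2/\varepsilon^2)$ | $\Theta(r^{J+1}/\varepsilon^2)$ | $\tilde\Omega(r^{J-1}/\varepsilon^2)$ |
| $c\sqrt r$ | $O(r\log r)$ if $d,k\lesssim r$ | $\Theta(r^J)$ | $\tilde\Omega(r^{J-2})$ |

*Table 1: Number of particles, or of evaluations of $\Psi$, for fixed $J,L\ge2$ and a small constant $c$. Lower bounds assume $\varepsilon\ge e^{-cr}$. The spread of the mean-field ensemble is $O(\sqrt r)$, so the second row corresponds to small relative error.*

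### 1.1 Related Work

Le Gland et al. (2011) proved $N^{-1/2}$ convergence of the nonlinear EnKF to its mean-field limit, using the coupling above. Chernov et al. (2021) allow Hilbert state spaces with finite-dimensional observations. The closest recent work is by Jorgensen et al. (2026), who give high-probability bounds at the Monte Carlo rate for a broad class of transport filters. These results establish the dependence on $N$. To our knowledge, none determines the dependence on the effective dimension or gives a matching lower bound.

Dimension dependence is better understood for linear dynamics. Besides the works cited above, see Kwiatkowski and Mandel (2015) and Majda and Tong (2018). Time-uniform guarantees under further assumptions appear in Del Moral et al. (2026) and, with localization, in Cheng et al. (2026). Kelly et al. (2015) construct a model on which a finite ensemble diverges over time. Our lower bounds instead concern a fixed horizon and growing dimension. The gap between the mean-field filter and the Bayes filter is a separate matter, surveyed by Calvello et al. (2025).

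We compare two regressions through their square-root factors, using operator norms of only one of them. Nietert and Kuhn (2026, Lemma 3.1) use this device for least squares under Wasserstein perturbations, and Lemma 2.1 is a ridge version of it. Section 5 uses the random-sign argument of Bakhvalov (1959) for numerical integration.

### 1.2 Preliminaries

**Notation.** Unmarked norms are Euclidean. We write $x_\pm=\max\{\pm x,0\}$ coordinatewise, and $[x]_a^b$ for $x$ clipped to $[a,b]$. The constants $c,C>0$ may change from line to line, and each statement says what they depend on.

**Standard tools.** If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F-\mathbb EF>t)\le e^{-t^2/(2\ell^2)}$. We also use the Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$; see Boucheron et al. (2013) for both. For nets, norms of Gaussian matrices and sub-Gaussian covariance estimation, see Vershynin (2018, Chapters 4 and 7).

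**Mean-field moments.** The quantities $\bar K_j$ and $\bar h_j$ depend only on $Y_1,\dots,Y_{j-1}$. Let $w_j=\bar v_j-\bar K_jh(\bar v_j)$ be the regression residual. The definition of the gain gives
$$\operatorname{Cov}_Y(w_j,h(\bar v_j))=\bar K_j,\qquad \operatorname{Cov}_Y(\bar u_j)=\operatorname{Cov}_Y(w_j)+\bar K_j\bar K_j^\top\preceq\operatorname{Cov}_Y(\bar v_j).\tag{2}$$
For $\lambda,\rho\ge1$, call a model *$(\lambda,\rho)$-regular* if, for all observations and all $j\le J$,
$$\|\operatorname{Cov}_Y(\bar v_j)\|_{\rm op}\le\lambda,\qquad\|\operatorname{Cov}_Y(h(\bar v_j))\|_{\rm op}\le\lambda,\qquad\mathbb E_Y\|\bar v_j-\mathbb E_Y\bar v_j\|^4\le\rho^2.$$
Then $\|\bar K_j\|_{\rm op}^2\le\lambda$ by (2). Also $\beta_1^2\le1+\lambda$, because $\bar v_1$ has the law of $X_1$. The next two lemmas are proved in Appendix A.

**Lemma 1.1 (A priori bounds).** *There is $C=C(J,L)$ such that every model in $\mathcal M(r,L)$ is $(C,Cr)$-regular and has $\mathbb E\beta_j^2\le Cr$ for $j\le J$.*

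**Lemma 1.2 (Empirical covariances).** *For $N$ i.i.d. copies of a pair of random vectors $(x,y)$,*
$$\mathbb E\|\widehat{\operatorname{Cov}}(x,y)-\operatorname{Cov}(x,y)\|_F^2\le\frac8N\bigl(\mathbb E\|x-\mathbb Ex\|^4\,\mathbb E\|y-\mathbb Ey\|^4\bigr)^{1/2}.$$

## 2 Gain Stability and Dimension-Free Error Bounds

The *anomaly matrix* of an ensemble $x$ has columns $(x^i-\langle x\rangle)/\sqrt N$. If $A$ and $B$ are the anomaly matrices of $v$ and $h(v)$, the gain is $AB^\top(BB^\top+I)^{-1}$. The following estimate needs no bound on $A$ or $B$.

**Lemma 2.1 (Gain stability).** *Let $S=BB^\top+I$ and $K=AB^\top S^{-1}$. For any $\bar A,\bar B,\bar K$ of matching sizes, put $R=\bar A-\bar K\bar B$ and $Z=R\bar B^\top-\bar K$. Then*
$$g:=\bigl(\|K-\bar K\|_F^2+\|(K-\bar K)B\|_F^2\bigr)^{1/2}\le\|A-\bar A\|_F+\bigl(\|\bar K\|_{\rm op}+\|R\|_{\rm op}\bigr)\|B-\bar B\|_F+\|Z\|_F.$$
*If $\bar K$ is the gain of $(\bar A,\bar B)$, then $Z=0$ and $\|\bar K\|_{\rm op},\|R\|_{\rm op}\le\|\bar A\|_{\rm op}$.*

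*Proof.* We have $g=\|(K-\bar K)S^{1/2}\|_F$ and
$$(K-\bar K)S=(A-\bar KB)B^\top-\bar K=\bigl(A-\bar A-\bar K(B-\bar B)\bigr)B^\top+R(B-\bar B)^\top+Z.$$
Multiply on the right by $S^{-1/2}$, and use that $B^\top S^{-1/2}$ and $S^{-1/2}$ are contractions. For the last claim, the identity $\bar A\bar B^\top=\bar K(\bar B\bar B^\top+I)$ gives $Z=0$ and
$$RR^\top+\bar K\bar K^\top=\bar A\bar A^\top-\bar K(\bar B\bar B^\top+I)\bar K^\top\preceq\bar A\bar A^\top.\qquad∎$$

We apply the lemma to the anomaly matrices $A_j,B_j$ of $v_j,h(v_j)$, the anomaly matrices $\bar A_j,\bar B_j$ of $\bar v_j,h(\bar v_j)$, and the exact gain $\bar K_j$. Denote the resulting quantities by $g_j,R_j,Z_j$. Then $R_j$ is the anomaly matrix of $w_j$. By (2), $Z_j$ is the error of the empirical covariance between $w_j$ and $h(\bar v_j)$. Also put
$$\mu_j=\|\langle h(v_j)\rangle-\bar h_j\|,\qquad\zeta_j=\|\langle h(\bar v_j)\rangle-\bar h_j\|.$$

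An $\ell$-Lipschitz map multiplies centered $L^4$ norms by at most $2\ell$, as one sees by comparing with an independent copy. So for a regular model, Lemma 1.2 (applied conditionally on the observations), (2) and Markov's inequality give
$$\mathbb E\|Z_j\|_F^2+\mathbb E\zeta_j^2+\mathbb P\bigl(\|R_j\|_{\rm op}^2>\lambda+1\bigr)\le C(L,\lambda)\,\rho^2/N.\tag{3}$$

Fix $\beta,M\ge1$. Set $b_1=\sqrt{1+\lambda}$ and $b_j=\beta$ for $j\ge2$. Let $\mathcal E_j$ be the event that, for every $l\le j$,
$$\beta_l\le b_l,\qquad\|R_l\|_{\rm op}\le M,\qquad\text{and}\qquad\bigl(\mu_l\le b_l\ \text{ or }\ \|K_l-\bar K_l\|_{\rm op}\le M\bigr).$$

**Lemma 2.2 (Error propagation).** *For a $(\lambda,\rho)$-regular model with $L$-Lipschitz maps, there is $C=C(L,\lambda,M)$ such that, for $1\le j\le J$,*
$$\mathbb E\bigl[e_j^2\mathbf 1_{\mathcal E_j}\bigr]\le C^j\rho^2\beta^{2j-2}/N.$$
*The bound for $j=J$ also holds with $e_J+\operatorname{err}_J$ in place of $e_J$.*

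*Proof.* The two filters share their noise, so $|v_j-\bar v_j|_N\le Le_{j-1}$. Centering is a contraction. Hence, on $\mathcal E_j$, Lemma 2.1 gives
$$g_j\le Ce_{j-1}+\|Z_j\|_F,\qquad\mu_j\le L^2e_{j-1}+\zeta_j.\tag{4}$$
Write $G=K_j-\bar K_j$ and suppress the index $j$. Subtracting the two updates gives
$$\begin{aligned}u^i-\bar u^i={}&\bigl[v^i-\bar v^i-\bar K(h(v^i)-h(\bar v^i))\bigr]-G\bigl(h(v^i)-\langle h(v)\rangle\bigr)\\&-G\eta^i+G(Y-\bar h)+G\bigl(\bar h-\langle h(v)\rangle\bigr).\end{aligned}$$

Let $\mathcal F_j$ be generated by $Y_1,\dots,Y_{j-1}$ and all particle inputs used up to forecast $j$. Both $G$ and $\mathcal E_j$ are $\mathcal F_j$-measurable. We bound the five terms in the norm $\mathbb E[|\cdot|_N^2\mid\mathcal F_j]^{1/2}$, on $\mathcal E_j$.

1. The first term is at most $Ce_{j-1}$.
2. The second equals $\|GB_j\|_F\le g_j$.
3. The third equals $\|G\|_F\le g_j$.
4. The observations are independent of the particle inputs, so the fourth is at most $\beta_j\|G\|_F\le b_jg_j$.
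5. The fifth is at most $\|G\|_{\rm op}\mu_j$. Either alternative in the definition of $\mathcal E_j$ bounds this by $b_jg_j+M\mu_j$.

Let $a_j=\mathbb E[e_j^2\mathbf 1_{\mathcal E_j}]$. Since $\mathcal E_j\subseteq\mathcal E_{j-1}$, (3) and (4) yield $a_j\le Cb_j^2(a_{j-1}+\rho^2/N)$. As $a_0=0$, the first claim follows by induction.

For the second claim, $\operatorname{err}_J\le e_J+\|\langle\bar u_J\rangle-\bar m_J\|$. By (2), the last term has second moment at most $\rho/N$. ∎

Let $\mathcal B_\beta$ be the event that $\beta_j\le\beta$ for $2\le j\le J$.

**Theorem 2.3 (Dimension-free error bound).** *Consider a $(\lambda,\rho)$-regular model with $L$-Lipschitz maps. There is $C=C(L,\lambda)$ such that, for $J\ge2$, $\beta\ge1$ and $0<\varepsilon\le\beta$,*
$$\mathbb P\bigl(\{e_J+\operatorname{err}_J>\varepsilon\}\cap\mathcal B_\beta\bigr)\le C^J\,\frac{\rho^2\beta^{2J-2}}{N\varepsilon^2}.$$

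*Proof.* Take $M=\sqrt{\lambda+1}$. Lemma 2.2 and Markov's inequality handle the part of the event that lies in $\mathcal E_J$. For the rest, the second inequality in (4) holds on the whole probability space. Together with (3) and Lemma 2.2, it gives
$$\mathbb P(\mathcal B_\beta\setminus\mathcal E_J)\le\sum_{j\le J}\Bigl(\mathbb P(\|R_j\|_{\rm op}>M)+\mathbb E\bigl[\mu_j^2\mathbf 1_{\mathcal E_{j-1}}\bigr]\Bigr)\le C^J\rho^2\beta^{2J-4}/N.$$
This is within the claimed bound because $\varepsilon\le\beta$. ∎

The proof uses only the moments in the definition of regularity, and not the Gaussian form of the noise.

## 3 Ensembles of Near-Linear Size

For bounded $\beta$, Theorem 2.3 is informative only when $N\gtrsim r^2$. Yet the error $r/\sqrt N$ falls below the scale $\sqrt r$ as soon as $N\gg r$. To reach that regime we need the second alternative in $\mathcal E_j$, which calls for operator-norm control of the interacting ensemble.

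**Proposition 3.1 (Bounded ensemble covariance).** *There is $C=C(J,L)$ with the following property. For a model in $\mathcal M(r,L)$, let $D\ge\max\{d,k,2\}$ and $N\ge CD\log D$. With probability at least $1-C/D$, we have $\|A_j\|_{\rm op},\|R_j\|_{\rm op}\le C$ for all $j\le J$.*

The proof in Appendix B treats the centers of the analysis ensembles as free parameters. Once they are fixed, Lemma 2.1 makes the whole ensemble a Lipschitz function of its Gaussian inputs on a set of high probability. The centers have only $dJ$ coordinates, so a union bound covers all their values.

**Theorem 3.2 (Near-linear ensembles).** *Under the assumptions of Proposition 3.1, there is $C=C(J,L)$ such that, for all $\beta\ge1$ and all $\varepsilon>0$,*
$$\mathbb P\bigl(\{e_J+\operatorname{err}_J>\varepsilon\}\cap\mathcal B_\beta\bigr)\le C\,\frac{r^2\beta^{2J-2}}{N\varepsilon^2}+\frac CD.$$

*Proof.* On the event of Proposition 3.1, Lemma 2.1 gives $\|K_j\|_{\rm op}\le\|A_j\|_{\rm op}\le C$. For a suitable $M=M(J,L)$, the intersection of this event with $\mathcal B_\beta$ therefore lies in $\mathcal E_J$. Apply Lemmas 1.1 and 2.2 and Markov's inequality. ∎

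## 4 Worst-Case Ensemble Size

We now show that every factor of $\beta$ is needed. Let $n=\lfloor r/2\rfloor$ and $b>0$. The 1-Lipschitz function
$$\nu(x)=n^{-1/2}\sum_{m\le n}(x_m)_-$$
measures how much $x\in\mathbb R^n$ violates nonnegativity. The state has four blocks $g,g',p,q\in\mathbb R^n$ and four scalars $z,a,t,s$. Define
$$\begin{aligned}\Psi(g,g',p,q,z,a,t,s)&=\bigl(0,\ 0,\ g_+,\ g'_+,\ [z+\nu(p)]_0^b,\ [a+\nu(q)]_0^1\,[s-1]_0^1,\ s,\ 0\bigr),\\h(g,g',p,q,z,a,t,s)&=(p,\ t-z).\end{aligned}\tag{5}$$
Initially $g$ and $g'$ are standard Gaussian and all other coordinates vanish. The process noise is standard Gaussian on $s$ and zero elsewhere.

**Proposition 4.1 (EnKF lower bound).** *Model (5) lies in $\mathcal M(r,2)$ and has $\beta_j^2\le2+b^2$ for $j\ge2$. There are absolute constants $c,C$ such that, if $J\ge2$, $C\sqrt J\le b\le c\sqrt r$ and $CJr\le N\le e^{cr}$, then with probability at least $3/4$,*
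$$\operatorname{err}_J\ge\min\bigl\{cb,\ (cb)^{J-1}r/\sqrt N\bigr\}.$$

The proof is in Appendix C, and the mechanism is as follows. The true state has $p,q\ge0$, so its coordinates $z$ and $a$ are always zero. The first analysis breaks both sign constraints. It moves the observed block $p$ a long way, which offsets all later innovations by $b$. It moves the unobserved block $q$ only through spurious correlations, which plants a signal of size $r/\sqrt N$ in $a$.

Each later forecast turns that signal into a covariance between $a$ and $t$. The analysis then multiplies this covariance by the offset. The resulting error lies in a coordinate that the truth, the Bayes filter and the mean-field filter all place exactly at zero.

For a class $\mathcal C$ of models, let $N^\star(\mathcal C,\varepsilon)$ be the least $N_0$ such that $\mathbb P(\operatorname{err}_J>\varepsilon)\le1/4$ for every $N\ge N_0$ and every model in $\mathcal C$. Let $\mathcal M_\beta(r,L)$ consist of the models in $\mathcal M(r,L)$ with $\mathbb P(\mathcal B_\beta)=1$.

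**Theorem 4.2 (Sharp ensemble sizes).** *Fix $J,L\ge2$. All constants below depend only on $J$ and $L$. For $C\le\beta\le\sqrt r$ and $e^{-cr}\le\varepsilon\le c\beta$,*
$$N^\star(\mathcal M_\beta(r,L),\varepsilon)\asymp r^2\beta^{2J-2}/\varepsilon^2.$$
*For $r\ge C$ and $e^{-cr}\le\varepsilon\le c\sqrt r$,*
$$N^\star(\mathcal M(r,L),\varepsilon)\asymp r^{J+1}/\varepsilon^2.$$

*Proof.* The first upper bound follows from Theorem 2.3 and Lemma 1.1. For the second, Lemma 1.1 and Markov's inequality give $\mathbb P(\mathcal B_\beta)\ge7/8$ for some $\beta=C\sqrt r$, and we apply Theorem 2.3 again.

For the first lower bound, take model (5) with $b$ a small constant multiple of $\beta$. Then $2+b^2\le\beta^2$, and $b$ is in the range of Proposition 4.1. Choose $N=\lfloor c'r^2\beta^{2J-2}/\varepsilon^2\rfloor$ with $c'$ small. We have
$$c'r^2-1\le N\le r^{J+1}e^{2cr},$$
so $N$ is also in the required range when $c$ is small and $r$ is large. Proposition 4.1 gives $\operatorname{err}_J>\varepsilon$ with probability at least $3/4$. The second lower bound is the case $\beta=\sqrt r$. ∎

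## 5 A Lower Bound for All Black-Box Methods

The signal in model (5) comes from spurious correlations, so one might hope to remove the dependence on $J$ by localization, resampling or variance reduction. The next result rules this out.

A *black-box method with budget $N$* is a randomized algorithm that receives $h,m_0,Q_0,Q$ and the observations. It evaluates $\Psi$ at no more than $N$ adaptively chosen points and returns a vector $\hat m$. An ensemble of size $N$ uses $JN$ evaluations.

**Theorem 5.1 (Black-box lower bound).** *There are absolute constants $c,C$ with the following property. Let $J\ge2$, $r\ge C\log(2J)$ and $2\le N\le e^{cr}$. For every black-box method with budget $N$, there is a model in $\mathcal M(r,2)$ with linear $h$ on which, with probability at least $1/3$,*
$$\|\hat m-\bar m_J\|\ge c^J\min\Bigl\{\sqrt r,\ \frac{r^{(J-1)/2}}{\sqrt N\log N}\Bigr\}.$$

In the proof (Appendix D), the mean-field filter itself multiplies an unknown integral by about $\sqrt r$ at each step. Comparing with Theorem 4.2, the worst-case cost of the EnKF is within a factor $r^2$ of the best possible, up to logarithms, for every fixed horizon.

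## 6 Concluding Remarks

The effective dimension controls the sampling error of the nonlinear EnKF, but with an exponent that grows by one per step in the worst case. The growth comes from innovations that are large in a single direction. When there are none, the one-step rate holds over any fixed horizon.

Several questions remain. The constants in Theorem 4.2 inherit a doubly exponential dependence on $J$ from Lemma 1.1, although Theorem 2.3 is singly exponential for fixed $\lambda$. Our hard models have nonsmooth dynamics, singular noise and global interactions, so better rates may hold for spatially local models. We also do not know whether $D$ can be replaced by $r$ in Proposition 3.1, or whether the factor $r^2$ in Section 5 can be closed.

## A Remaining Proofs for Section 1

### A.1 A Priori Bounds (Proof of Lemma 1.1)

**Operator norms.** Fix the observations. Suppose $\bar v_j$ is an $\ell_j$-Lipschitz function of a standard Gaussian vector, as holds with $\ell_1=L+1$. The Poincaré inequality bounds the two covariance norms in the definition of regularity by $L^2\ell_j^2$. With (2), it also gives $\|\bar K_j\|_{\rm op}\le\ell_j$. We may therefore take $\ell_{j+1}=L\ell_j(2+L\ell_j)+1$, which depends only on $j$ and $L$.

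**Fourth moments.** Let $T_j=\operatorname{tr}\operatorname{Cov}_Y(\bar v_j)$. An $L$-Lipschitz map multiplies total variance by at most $L^2$. So $T_1\le(L^2+1)r$ and, by (2), $T_{j+1}\le L^2T_j+r$. Hence $T_j\le Cr$. Applying the Poincaré inequality to the squared norm gives
$$\mathbb E_Y\|\bar v_j-\mathbb E_Y\bar v_j\|^4\le T_j^2+4\ell_j^2T_j\le Cr^2.$$**Innovations.** Write $\|\cdot\|_2$ for the unconditional $L^2$ norm. The noise $\eta_j$ is independent of $X_j$ and of the earlier observations. Bounding an operator norm by a trace and using Jensen's inequality,
$$\mathbb E\beta_j^2\le1+\|h(X_j)-\bar h_j\|_2^2\le1+L^2\|X_j-\bar v_j^1\|_2^2.$$
We have $\|X_0-u_0^1\|_2\le\sqrt{2r}$ and
$$\|X_j-\bar v_j^1\|_2\le L\|X_{j-1}-\bar u_{j-1}^1\|_2+\sqrt{2r}.$$
The gain $\bar K_j$ is independent of $\eta_j-\eta_j^1$, and $\|\bar K_j\|_F^2\le T_j$ by (2). Thus
$$\|X_j-\bar u_j^1\|_2\le(1+L\ell_j)\|X_j-\bar v_j^1\|_2+C\sqrt r.$$
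Induction gives $\|X_j-\bar v_j^1\|_2\le C\sqrt r$. ∎

### A.2 Empirical Covariances (Proof of Lemma 1.2)

Assume that $x$ and $y$ are centered. The error is
$$\Bigl(N^{-1}\sum_ix^iy^{i\top}-\mathbb Exy^\top\Bigr)-\langle x\rangle\langle y\rangle^\top.$$
The first term has mean square at most $\mathbb E[\|x\|^2\|y\|^2]/N$. Expanding the fourth power gives $\mathbb E\|\langle x\rangle\|^4\le3\mathbb E\|x\|^4/N^2$, and likewise for $y$. By Cauchy–Schwarz, the claim holds with the factor $2/N+6/N^2\le8/N$. ∎

## B Remaining Proofs for Section 3

We prove Proposition 3.1. Constants depend only on $J$ and $L$.

**Step 1: Fix the centers.** Let $\omega$ be the standard Gaussian vector that generates all particle inputs. Let $U_j,V_j,H_j$ be the matrices with columns $u_j^i,v_j^i,\eta_j^i$. Given $\theta=(\theta_1,\dots,\theta_J)\in(\mathbb R^d)^J$, keep the forecast step and the formula for the gain, and replace the analysis by
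$$U_j=\theta_j\mathbf 1^\top+\sqrt N(A_j-K_jB_j)-K_jH_j.\tag{6}$$
This system does not involve the observations. It reproduces the EnKF when $\theta_j=\langle v_j\rangle+K_j(Y_j-\langle h(v_j)\rangle)$.

Put $x_0^\circ=m_0$ and $x_j^\circ=\Psi(x_{j-1}^\circ)$. Let $\Theta$ be the set of $\theta$ with $\|\theta_j-x_j^\circ\|\le D$ for all $j$. We will choose constants $\Lambda_1,\dots,\Lambda_J$ in turn. Let $\Omega_j$ be the set of $\omega$ such that

- $\|H_l\|_{\rm op}\le3\sqrt N$ for all $l\le J$, and
- $\|A_l(\omega,\theta)\|_{\rm op}\le\Lambda_l$ for all $l<j$ and all $\theta\in\Theta$.

This set is closed and invariant under permutations of the particles. Since $k\le N$, we have $\mathbb P(\Omega_1)\ge1-Je^{-N/2}$.

**Step 2: Lipschitz dependence.** Take $(\omega,\theta)$ and $(\omega',\theta')$ in $\Omega_j\times\Theta$. At any step $l<j$, equation (6) gives
$$\begin{aligned}U-U'={}&(\theta_l-\theta_l')\mathbf 1^\top+\sqrt N\bigl(A-A'-K'(B-B')\bigr)\\&-K'(H-H')-(K-K')(\sqrt NB+H).\end{aligned}$$
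By Lemma 2.1, $\|K'\|_{\rm op}\le\Lambda_l$, and the last term has Frobenius norm at most $4(1+2L\Lambda_l)\|V-V'\|_F$. Iterating yields
$$\|V_j(\omega,\theta)-V_j(\omega',\theta')\|_F\le C_j\bigl(\|\omega-\omega'\|+\sqrt N\|\theta-\theta'\|\bigr),\tag{7}$$
where $C_j$ depends only on $j$, $L$ and $\Lambda_1,\dots,\Lambda_{j-1}$.

**Step 3: Concentration.** Fix $\theta$. By Kirszbraun's theorem, $V_j(\cdot,\theta)$ extends from $\Omega_j$ to a globally $C_j$-Lipschitz map. Average this extension over permutations of the particles. The result is a $C_j$-Lipschitz extension $F$ that commutes with permutations.

All columns of $\mathbb EF$ are equal. Hence, on $\Omega_j$,
$$\sqrt N\,\|A_j\|_{\rm op}\le\|F-\mathbb EF\|_{\rm op}.$$
For unit vectors $x$ and $y$, the function $x^\top Fy$ is $C_j$-Lipschitz. Gaussian concentration over $1/4$-nets of the two spheres gives
$$\mathbb P\bigl(\|F-\mathbb EF\|_{\rm op}>8C_j\sqrt N\bigr)\le2\cdot9^{d+N}e^{-8N}\le e^{-2N}.\tag{8}$$

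The set $\Theta$ has a 1-net of size at most $(3D\sqrt J)^{dJ}\le e^N$. Take $\Lambda_j=9C_j$. Then (7) and (8) give $\mathbb P(\Omega_j\setminus\Omega_{j+1})\le e^{-N}$, so $\mathbb P(\Omega_{J+1})\ge1-2Je^{-N/2}$.

**Step 4: Return to the EnKF.** Define
$$W=|u_0-m_0|_N+\sum_{j\le J}\bigl(|\xi_j|_N+|\eta_j|_N+\|Y_j-h(x_j^\circ)\|\bigr),$$
where $\xi_j$ and $\eta_j$ denote the ensembles of particle noises. The Lipschitz assumptions give $\mathbb EW^2\le CD$.

Suppose that $\omega\in\Omega_{J+1}$ and that the EnKF's centers $\theta_1,\dots,\theta_{j-1}$ satisfy the constraints of $\Theta$. The matrix $A_l$ depends only on the earlier centers, so $\|K_l\|_{\rm op}\le\|A_l\|_{\rm op}\le\Lambda_l$ for $l\le j$. The triangle inequality in (1) then gives $|v_j-x_j^\circ|_N\le CW$, and hence $\|\theta_j-x_j^\circ\|\le CW$.

By induction, all centers satisfy the constraints if $CW\le D$. This fails with probability at most $C/D$, which proves the bound on $A_j$.

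Finally, condition on the observations. By Appendix A.1, the matrix with columns $w_j^i$ is a $C$-Lipschitz function of $\omega$, and its columns are identically distributed. Estimate (8) applies to it directly and bounds $R_j$. ∎

## C Remaining Proofs for Section 4

We prove Proposition 4.1. All constants are absolute. A tilde marks the value of a coordinate after the analysis. We split $Y_j=(Y_j^p,y_j)\in\mathbb R^n\times\mathbb R$.

**The model and its mean-field filter.** The squared change in the $z$-output of $\Psi$ is at most $2(|\Delta z|^2+\|\Delta p\|^2)$. The squared change in the $a$-output is at most $3(|\Delta a|^2+\|\Delta q\|^2+|\Delta s|^2)$. Thus $\Psi$ is 2-Lipschitz, and the model lies in $\mathcal M(r,2)$.

In the mean-field filter, $q$ and the freshly drawn $s$ are independent of the observed coordinates, so they are never updated. Therefore $q\ge0$ and $a=0$ at all times.

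For $j\ge2$, both the true and the forecast $p$ vanish. The scalar $y_j\sim\mathcal N(0,2)$ is independent of $Y_j^p$ and of the earlier observations. The mean-field forecast of $t-z$ has mean in $[-b,0]$. Hence $\beta_j^2\le2+b^2$. It remains to bound $\langle\tilde a\rangle$ from below at step $J$ of the EnKF.

**Form of the update.** Observation coordinates that are constant across the ensemble receive zero gain, so we discard them. Let $D^i=Y_j-h(v^i)-\eta^i$ in the remaining coordinates. Every scalar state coordinate $x$ is updated by
$$\tilde x^i=x^i+\sum_l\gamma_{il}x^l,\qquad\gamma_i=N^{-1/2}B^\top(BB^\top+I)^{-1}D^i\in\mathbb R^N.\tag{9}$$
These weights satisfy $\sum_l\gamma_{il}=0$ and $\|\gamma_i\|^2\le\|D^i\|^2/(4N)$.

**The first analysis.** At step 1 only the observation of $p$ is retained. The entries of $p^i$ and $q^i$ are i.i.d. positive parts of standard Gaussians, with variance $\sigma^2=\frac12-\frac1{2\pi}\approx0.34$. Let $\hat C=\widehat{\operatorname{Cov}}(p)$. Since $N\ge Cn$, the following hold for all $i$, except with probability $CNe^{-cn}$:
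$$\tfrac14I\preceq\hat C\preceq I,\qquad\|Y_1^p\|\le2\sqrt n,\qquad\|p^i\|\le\sqrt n,\tag{10}$$
$$\tfrac12\sqrt n\le\|D^i\|\le5\sqrt n.\tag{11}$$
The first bound is sub-Gaussian covariance estimation. The others follow from concentration of the norm of a vector with independent sub-Gaussian entries.

*The offset.* Condition on $Y_1$ and the $p^i$, subject to (10). Then $\tilde p^i=m^i-\hat K\eta^i$, where $\hat K=\hat C(\hat C+I)^{-1}$ has spectrum in $[1/5,1/2]$ and $\|m^i\|\le2\sqrt n$.

At least half of the coordinates of $m^i$ are at most $3$. Every coordinate of $\hat K\eta^i$ is Gaussian with standard deviation at least $1/5$. So the conditional mean of $\nu(\tilde p^i)$ is at least $2c_1\sqrt n$, for an absolute $c_1>0$. By Gaussian concentration, except with probability $Ne^{-cn}$,
$$\nu(\tilde p^i)\ge c_1\sqrt n\ge b\qquad\text{for all }i.\tag{12}$$

*The signal.* Condition also on the $\eta^i$, subject to (11). This fixes the weights, and leaves the $q^l$ independent. By (9)–(11),
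$$\|\gamma_i\|\ge\tfrac15\sqrt{n/N},\qquad\max_l|\gamma_{il}|\le10n/N\le50\sqrt{n/N}\,\|\gamma_i\|.$$

Fix $i$ and a coordinate $m$. With probability $1/2$ we have $q_m^i=0$, and then $\tilde q_m^i=\sum_{l\ne i}\gamma_{il}q_m^l$. This sum has mean $O(|\gamma_{ii}|)$ and variance $\sigma^2(\|\gamma_i\|^2-\gamma_{ii}^2)$. By the Berry–Esseen theorem, it is at most $-\|\gamma_i\|/2$ with probability
$$\Phi\bigl(-1/(2\sigma)\bigr)+O\bigl(\sqrt{n/N}\bigr)\ge1/6,$$
where $\Phi$ is the standard normal distribution function.

So $\tilde q_m^i\le-\|\gamma_i\|/2$ with probability at least $1/12$, independently over $m$. By Hoeffding's inequality, this holds for at least $n/20$ coordinates of every particle, except with probability $Ne^{-cn}$. In that case,
$$\nu(\tilde q^i)\ge\alpha_1:=\frac n{200\sqrt N}\qquad\text{for all }i.\tag{13}$$

**Good events for the later steps.** Given (12), every particle has $p=q=0$ and $z=b$ from step 2 onward. Only the scalar observation is retained, and
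$$D^i=y_j+b-t^i-\eta^i.$$
Consider the following events at step $j$.

- (a) At least $10^{-3}N$ of the fresh values $s^i$ are at least $3$. Also $\langle s\rangle\le1/2$ and $|s|_N\le3/2$.
- (b) $|\tilde s-s|_N^2\le10^{-4}$.
- (c) If $j\ge2$, then $|y_j|\le b/4$, and the scalar perturbations satisfy $|\eta|_N\le2$.

By Chebyshev's inequality, (a) fails with probability $O(1/N)$, because $\Phi(-3)>10^{-3}$. Similarly, (c) fails with probability $O(1/N+1/b^2)$.

The forecast $t$ at step $j$ equals $\tilde s$ from step $j-1$. So (a) and (b) at step $j-1$ imply
$$\#\{i:t^i\ge2\}\ge9\cdot10^{-4}N,\qquad\langle t\rangle\le1,\qquad|t|_N\le2.\tag{14}$$
Together with (c), this gives $|D|_N\le5\sqrt n$ at step $j\ge2$. At step 1 the same bound follows from (11).

The fresh values $s^i$ are independent of the weights, of the earlier events and of (c). By (9), the conditional mean of $|\tilde s-s|_N^2$ is at most $|D|_N^2/(4N)$. So, by Markov's inequality, (b) fails on those events with probability $O(n/N)$.

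The total failure probability is $O(Ne^{-cn}+Jn/N+J/b^2)$. This is at most $1/4$ under the hypotheses. From now on, assume that all the events hold.

**Amplification.** Put $c_2=5\cdot10^{-5}$ and $\alpha_j=c_2b\min\{\alpha_{j-1},1\}$. We claim that after analysis $j$, all but $10^{-4}N$ particles satisfy $\tilde a^i+\nu(\tilde q^i)\ge\alpha_j$. For $j=1$ this is (13).

Let $j\ge2$. The forecast is $a^i=\pi_i[t^i-1]_0^1$ with $\pi_i\ge0$. By induction, $\pi_i\ge\min\{\alpha_{j-1},1\}$ for all but $10^{-4}N$ indices. Consider
$$\widehat{\operatorname{Cov}}(a,t)=N^{-1}\sum_ia^i\bigl(t^i-\langle t\rangle\bigr).$$
Every term is nonnegative, since $a^i>0$ forces $t^i>1\ge\langle t\rangle$. By (14), at least $8\cdot10^{-4}N$ terms are at least $\min\{\alpha_{j-1},1\}$. Since $\widehat{\operatorname{Cov}}(t)+1\le5$, the gain of the coordinate $a$ satisfies
$$K_a\ge10^{-4}\min\{\alpha_{j-1},1\}.$$

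Now $|t+\eta|_N\le4$. So $t^i+\eta^i\le b/4$ for all but a fraction $256/b^2\le10^{-4}$ of the indices. For these indices,
$$\tilde a^i\ge K_aD^i\ge K_ab/2\ge\alpha_j,$$
which proves the claim. Averaging over all particles also gives $\langle\tilde a\rangle\ge K_a(3b/4-4)\ge\alpha_j$.

Since $c_2b\ge1$, we conclude that
$$\operatorname{err}_J\ge\alpha_J=\min\{c_2b,\ (c_2b)^{J-1}\alpha_1\}.\qquad∎$$

## D Remaining Proofs for Section 5

We prove Theorem 5.1, keeping the notation of Appendix C.

**Construction.** Choose an even integer $l$ such that $P=2^l$ lies in $[200N,800N]$. The hypotheses ensure that $l\le n$. Assign a sign $\chi(o)\in\{\pm1\}$ to each orthant $o$ of $\mathbb R^l$. For $\tau\in[0,1]$ and $x$ in the orthant $o$, set
$$f(x)=\tau\,\chi(o)\,m(x),\qquad m(x)=\min\{1,|x_1|,\dots,|x_l|\}.$$
This function vanishes on the boundaries of the orthants and is 1-Lipschitz.

For $g,p\in\mathbb R^n$, scalars $z,a,t,s$ and $x\in\mathbb R^l$, define
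$$\Psi(g,p,z,a,t,s,x)=\bigl(0,\ g_+,\ \nu(p),\ f(x)+\sin(a)\,[s]_{-1}^1,\ s,\ 0,\ 0\bigr),\qquad h=(p,\ t-z).$$
Initially $g$ and $x$ are standard Gaussian and the other coordinates vanish. The process noise is standard Gaussian on $g$ and $s$, and zero elsewhere. As in Appendix C, the model lies in $\mathcal M(r,2)$. The true $z$ is always zero, and the law of the observations does not depend on $f$.

**The mean-field offset.** Condition on the observations. In each mean-field forecast, the blocks $g$, $s$, $p$, $z$ and $(a,t)$ are independent. This holds at step 1. If it holds at some step, the analysis leaves $g$ and $s$ unchanged, updates $p$ from the first observation block, and updates $(z,a,t)$ from the second. The form of $\Psi$ then gives independence at the next step.

In particular,
$$\tilde p=(1-\kappa)p+\kappa(Y_j^p-\eta),\qquad\kappa=\frac{\sigma^2}{1+\sigma^2}\in\Bigl[\frac15,\frac12\Bigr].$$
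The coordinates of $\tilde p$ are independent with variance at most $1$. So the next forecast $z=\nu(\tilde p)$ has variance at most $1$.

Suppose that $\|Y_j^p\|\le2\sqrt n$. Since $p\ge0$, we have $\mathbb E_Yz\le\frac32\sqrt n$. At least half of the coordinates of $Y_j^p$ are at most $3$. For each of them, $(\tilde p_m)_-\ge\kappa$ on the event $\{p_m=0,\ \eta_m\ge4\}$. Therefore $\mathbb E_Yz\ge2c_3\sqrt n$, for an absolute $c_3\in(0,1/2]$.

Call the observations *typical* if $\|Y_j^p\|\le2\sqrt n$ and $|y_j|\le c_3\sqrt n$ for all $j\le J$. This has probability at least $1-CJe^{-cn}\ge0.9$. For typical observations and $j\ge2$, the variable $W=y_j+z$ satisfies
$$c_3\sqrt n\le\mathbb E_YW\le2\sqrt n,\qquad\mathbb E_YW^2\le5n.\tag{15}$$

**Mean-field amplification.** Fix typical observations, and let $\psi_j=\mathbb E_Y\sin\tilde a$ at step $j$. Then $\psi_1=\mathbb E\sin f(x)$. At step $j\ge2$, the gain of the coordinate $a$ is
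$$K=\psi_{j-1}\,\frac{\mathbb E\bigl[s\,[s]_{-1}^1\bigr]}{2+\operatorname{Var}_Yz}.$$
Gaussian integration by parts shows that the numerator equals $\mathbb P(|s|<1)\approx0.68$. So $K$ is $\psi_{j-1}$ times a factor in $[1/5,1/2]$.

Write $\tilde a=V+KW$, where $V=a-K(t+\eta)$. The variable $V$ is independent of $W$. It is also symmetric, since negating $(t,\eta)$ negates $a$. Hence
$$\mathbb E_Y\tilde a=K\,\mathbb E_YW,\qquad\psi_j=\mathbb E_Y[\cos V]\ \mathbb E_Y[\sin(KW)].\tag{16}$$

Suppose that $0<|\psi_{j-1}|\sqrt n\le c_3/5$. Then $|K|\le1/10$ and $|a|\le1$, so
$$\mathbb E_Y\cos V\ge1-\tfrac12\mathbb E_YV^2\ge\tfrac14.$$
By (15) and the inequality $|\sin w-w|\le w^2/2$,
$$\bigl|\mathbb E_Y\sin(KW)-K\,\mathbb E_YW\bigr|\le\tfrac52K^2n\le\tfrac12|K|\,\mathbb E_YW.$$
Therefore $\psi_j/\psi_{j-1}\in[c_3\sqrt n/40,\ 2\sqrt n]$.

If $0<|\psi_1|\le\frac{c_3}5(2\sqrt n)^{2-J}$, this estimate applies successively to $j=2,\dots,J-1$. The first identity in (16), at step $J$, then gives
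$$\mathbb E_Y\tilde a\,/\,\psi_1\ge(c\sqrt n)^{J-1}.\tag{17}$$

**Two hypotheses.** Under hypothesis $\pm$, draw $\chi$ uniformly among the assignments whose sum is $\pm\sqrt P$. The orthant of $x$ is uniform and independent of $m(x)$, so
$$\psi_1=\pm P^{-1/2}\,\mathbb E\sin(\tau m(x)).$$
A union bound gives $m(x)\ge1/(2l)$ with probability at least $0.6$. Hence $\mathbb E\sin m(x)\ge1/(4l)$. By continuity, we can choose $\tau$ so that
$$|\psi_1|=\min\Bigl\{\frac{c_3}5(2\sqrt n)^{2-J},\ \frac1{4l\sqrt P}\Bigr\}.$$
By (17), for typical observations the $a$-coordinate of $\bar m_J$ has the sign of the hypothesis. Its magnitude is at least the bound in the theorem. It remains to show that the method often gets this sign wrong.

**Indistinguishability.** Condition on the observations and on the method's random seed, both of which are independent of $\chi$. One evaluation of $\Psi$ reveals at most one new sign.

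After any history of at most $N$ revealed signs, consider the probability that the next sign is positive. It lies in $[1/4,3/4]$ under both hypotheses, and the two values differ by at most $2/\sqrt P$. So each evaluation contributes at most $22/P$ to the Kullback–Leibler divergence between the transcripts. The total is at most $22N/P\le1/8$.

By Pinsker's inequality, the total variation distance is at most $1/4$. Under a uniformly random hypothesis, the $a$-coordinate of $\hat m$ therefore fails to have the correct sign with probability at least $3/8$. Averaging over typical observations gives a failure probability of at least $0.9\cdot3/8>1/3$. Some fixed assignment $\chi$ attains this bound. ∎
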